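# COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS IN UNBOUNDED DIMENSION: OPTIMAL RISK BOUNDS FOR EVERY KNOWN ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best risk bound for combining conditional treatment effect estimates that holds uniformly in the number of covariates. The setting is the location-scale model with a known error density and known bounds on the means, scales and propensity score. Suppose there are $J$ candidates, the best with $L_2$ error at most $\epsilon$, and $n\ge\log J$ observations. For every error density, the minimax risk is $\epsilon^2+\Omega(\log J/n,\epsilon^2)$ up to absolute constants, where $\Omega$ is a modulus that involves no covariates. Consequently, combining is uniformly consistent if and only if a constant effect is identified when all covariates are hidden. We evaluate the modulus under confounding and heteroscedasticity. When each group has its own variance function, Laplace errors permit consistent combining at a sharp logarithmic rate, while Gaussian and Student errors do not permit it at all. For densities proportional to $\exp(-|w|^\alpha)$, it is possible exactly when $\alpha$ is not an even integer.

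## 1. INTRODUCTION

The paper first develops a general theory and then applies it to particular error distributions. Section 2 gives a combining algorithm that forms no treatment-control pairs, together with matching upper and lower risk bounds. Section 3 evaluates the bounds for broad classes of densities. Proofs are in the Appendix.

Rolling, Yang and Velez (2019) combine estimates of a conditional treatment effect $\Delta$ by scoring them on matched pairs. Their method, TEEM, assumes a known error density, and they name the Gaussian, Student and Laplace densities as examples. With $p$ covariates, their risk bound contains the term $(\log n/n)^{1/p}$, which they attribute to the difficulty of finding close pairs. This leaves open whether every combining method must break down as $p$ grows.

We answer this question for every error density. Put

$$\ell=\log\Big(e+\frac{1}{\epsilon^2+(\log J)/n}\Big).\tag{1}$$

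Table 1 gives the outcome for the three densities above, when treatment may depend on the covariates subject to overlap.

Table 1: Order of the minimax squared $L_2$ risk of combining, in the worst case over $p$.

| Error density | One unknown variance function for both groups | A separate unknown variance function for each group |
|---|---|---|
| Laplace | $\ell^{-2}$ | $\ell^{-2}$ |
| Gaussian | $\ell^{-1}$ | $1$ |
| Student | $1$ | $1$ |

The upper bounds require no smoothness, no sparsity and no estimate of a nuisance function. The lower bounds hold under the smoothness conditions used for TEEM, but they allow $p$ to be arbitrarily large relative to $n$. For fixed $p$, polynomial rates remain available.

Later work on treatment effects relies on control of the nuisance functions. The oracle inequality of Lan and Syrgkanis (2024) has remainder $(\log J)/n$ plus a product of nuisance errors, and that product need not vanish here. The goodness-of-fit test of Liu, Cui and Yang (2026) needs an accurate estimate of the control regression. The minimax rates of Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) concern Hölder classes in a fixed dimension.

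Ritov and Bickel (1990) and Robins and Ritov (1997) proved impossibility results for models without smoothness, and our lower bound uses their device of random, rapidly varying nuisance functions. The closest positive result that we know is due to Ma et al. (2024), who estimate a Gaussian mean at a logarithmic rate under bounded selection bias. Jin, Mackey and Syrgkanis (2025) find a different dependence on a noise distribution, namely that of a continuous treatment when nuisance estimates are supplied.

## 2. COMBINING WITHOUT PAIRS

### 2.1 The Algorithm

The evaluation data $(Y_i,T_i,\mathbf U_i)_{i=1}^n$ are i.i.d., with $T\in\{t,c\}$ and

$$P(T=t\mid \mathbf U)=q(\mathbf U),\qquad Y=f_T(\mathbf U)+\sigma_T(\mathbf U)\,\xi .\tag{2}$$

The error $\xi$ is independent of $(T,\mathbf U)$ and has density $\phi$. The target is $\Delta=f_t-f_c$. We write $\|\cdot\|$ for the $L_2(P_{\mathbf U})$ norm and $\|\cdot\|_n$ for its empirical version.

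At each covariate value, the vector $\theta=(q,f_t,f_c,\sigma_t,\sigma_c)$ lies in a known compact convex set $\Theta$. Let $Q_\theta$ be the corresponding law of $(T,Y)$, and let $\delta(\theta)=f_t-f_c$. The interval $\delta(\Theta)$ is denoted by $I$ and its length by $D$.

For a probability measure $G$ on $\Theta$, let $Q_G=\int Q_\theta\,dG$, and let $\mu_G$ and $v_G$ be the mean and variance of $\delta$. Thus $Q_G$ is what one would observe in a population whose covariates were all hidden. With $h^2(G,G')=\int(\sqrt{dQ_G}-\sqrt{dQ_{G'}})^2$, define

$$\Omega(x,y)=\sup_{G,G'}\ \frac{(\mu_G-\mu_{G'})^2}{1+h^2(G,G')/x+(v_G+v_{G'})/y},\qquad x,y>0.\tag{3}$$

This measures how far apart two nearly constant effects can be while producing nearly the same law of $(T,Y)$. For a given $x$, write $r(y)=y+\Omega(x,y)$. The following scores take the place of matched differences.

**Lemma 1.** *For $x,y>0$, there are bounded, jointly measurable functions $g_{a,b}(T,Y)$, $a,b\in I$, such that $g_{b,a}=-g_{a,b}$ and, for all $\theta\in\Theta$,*

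$$\log\int e^{g_{a,b}}\,dQ_\theta\le x\Big\{1+\frac{(\delta(\theta)-a)^2}{y}-\frac{(a-b)^2}{6r(y)}\Big\}.\tag{4}$$

**Step 0.** Fit $J$ procedures on an independent training sample. Truncate the estimates to $I$ and call them $\Delta_1,\dots,\Delta_J$. Choose $x>0$.

**Step 1.** Given a level $y$, compute for each $j$ and $l$

$$S_{jl}=\sum_{i=1}^n g_{\Delta_j(\mathbf U_i),\Delta_l(\mathbf U_i)}(T_i,Y_i).$$

**Step 2.** Let $\rho_j=\max\{\|\Delta_j-\Delta_l\|_n^2:S_{jl}\ge0\}$. Let $\widetilde\Delta_y$ be a candidate with the smallest $\rho_j$.

**Step 3.** Put $y_0=D^2$ and $r_k=2^{-k}r(y_0)$. Define $y_k$ by $r(y_k)=r_k$, for as long as a solution exists. Carry out Steps 1 and 2 at each $y_k$.

**Step 4.** Return $\widehat\Delta=\widetilde\Delta_{y_k}$ for the largest $k$ such that

$$\|\widetilde\Delta_{y_k}-\widetilde\Delta_{y_{k'}}\|_n\le10\sqrt{r_{k'}}\quad\text{for all }k'\le k.$$

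Step 2 is a tournament in the manner of Birgé (2006), and Step 4 is the rule of Lepskii (1990). The scores are a penalized version of the convex-duality tests of Goldenshluger, Juditsky and Nemirovski (2015). Donoho and Liu (1991) and Polyanskiy and Wu (2019) characterize the risk of estimating a linear functional by a modulus. The variance term in (3) is what allows us to handle candidates that are all misspecified.

### 2.2 Risk Bound and Its Optimality

**Regularity Conditions**

1. *Error distribution:* The density $\phi$ is known and has mean zero.
2. *Boundedness:* The function $\theta(\cdot)$ is measurable and takes values in a known compact convex set $\Theta\subset(0,1)\times\mathbb R^2\times(0,\infty)^2$ with $D>0$.
3. *Number of candidates:* $J\ge2$ and $\log J\le n$.

The covariate space and distribution are arbitrary in the upper bounds. For the lower bound we use a smaller model. Fix any $L>0$, and call a function on $[0,1]^p$ *smooth* if its first partial derivatives are continuous and bounded by $L$ in absolute value. With $\mathbf U$ uniform on $[0,1]^p$, define

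$$\mathcal R(n,J,\epsilon)=\sup_{p\ge1}\ \sup_{\Delta_1,\dots,\Delta_J}\ \inf_{\check\Delta}\ \sup_{\theta(\cdot)}\ \mathbb E\|\check\Delta-\Delta\|^2 .$$

Here the candidates are fixed smooth functions with values in $I$, and $\check\Delta$ is any estimator. The last supremum is over smooth $\Theta$-valued functions for which $\min_j\|\Delta_j-\Delta\|\le\epsilon$.

**Theorem 1.** *Assume regularity conditions 1–3, and let $0<\epsilon\le D$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $\min_j\mathbb E\|\Delta_j-\Delta\|^2\le\epsilon^2$, then Steps 0–2 with $x=(\log J)/n$ and $y=\epsilon^2$ give*

$$\mathbb E\|\widetilde\Delta_y-\Delta\|^2\le C\Big\{\epsilon^2+\Omega\Big(\frac{\log J}{n},\epsilon^2\Big)\Big\}.$$

*(b) Under the same assumption, Steps 0–4 with $x=\log(nJ)/n$, which do not use $\epsilon$, give*

$$\mathbb E\|\widehat\Delta-\Delta\|^2\le C\Big\{\epsilon^2+\Omega\Big(\frac{\log (nJ)}{n},\epsilon^2\Big)\Big\}.$$

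*(c) The bound in (a) is optimal:*

$$\mathcal R(n,J,\epsilon)\ge c\Big\{\epsilon^2+\Omega\Big(\frac{\log J}{n},\epsilon^2\Big)\Big\}.$$

We say that *dimension-free combining is possible* if $\mathcal R(n,J,\epsilon)\to0$ whenever $\epsilon\to0$ and $(\log J)/n\to0$.

**Corollary 1.** *Under regularity conditions 1–3, dimension-free combining is possible if and only if*

$$Q_G=Q_{G'}\ \text{ and }\ v_G=v_{G'}=0\quad\text{imply}\quad\mu_G=\mu_{G'}.\tag{5}$$

*If (5) fails, then $\mathcal R(n,J,\epsilon)$ is bounded away from zero.*

**Remarks**

1. In a randomized experiment with $q\equiv1/2$ and finite error variance, $\mu_G$ is the $Q_G$-mean of $2Y(1_{T=t}-1_{T=c})$. The Cauchy–Schwarz inequality then gives $\Omega(x,y)=O(x)$. Theorem 1 thus recovers the usual aggregation remainder $(\log J)/n$ (Tsybakov, 2003).

2. The algorithm uses $\mathbf U_i$ only through the values of the candidates. Hence $\mathbf U$ may contain unrecorded confounders, provided that model (2), condition 2 and $\epsilon$ refer to the full vector.

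3. Suppose that $\sigma_t=\sigma_c$ is a known constant. Then (5) holds for every $\phi$. Indeed, the characteristic function of $\phi$ is nonzero near the origin, and compactly supported laws have entire characteristic functions. So $Q_G$ determines the law of $f_t$ among the treated and that of $f_c$ among the controls. By overlap, a constant effect is the difference of their right endpoints. See Goldenshluger and Tsybakov (2004) on estimating endpoints from noisy data.

4. The scores solve infinite-dimensional convex programs. We make no claim about computational efficiency.

## 3. THE ROLE OF THE ERROR DISTRIBUTION

Throughout this section, regularity conditions 1–3 hold, and we fix $A>0$, $0<\eta<1/2$ and $0<\underline\sigma<\overline\sigma$. We consider

$$\Theta_{\rm sep}=[\eta,1-\eta]\times[-A,A]^2\times[\underline\sigma,\overline\sigma]^2,\qquad \Theta_{\rm com}=\{\theta\in\Theta_{\rm sep}:\sigma_t=\sigma_c\}.$$

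The first is the heteroscedastic model used for TEEM. In the second, the variance may depend on the covariates but not on treatment. Constants may now depend on $\phi,A,\eta,\underline\sigma$ and $\overline\sigma$. We take $0<\epsilon\le2A$ and define $\ell$ by (1).

### 3.1 Densities with a Cusp

We say that $\phi$ has a *cusp* if there is a function $\Phi$ with the following properties. It is continuous on a strip $0\le\operatorname{Im}w\le b$ with $b>0$, it is holomorphic in the interior, and

$$\Phi=\phi\ \text{ on }(0,\infty),\qquad \frac{\phi(w)-\Phi(w)}{|w|^\beta}\to c_0\ \text{ as }w\uparrow0,$$

for some $\beta>-1$ and some complex $c_0\ne0$. The Laplace density has a cusp, with $\Phi(w)=e^{-w}/2$ and $\beta=1$.

**Theorem 2.** *Let $\Theta$ be $\Theta_{\rm sep}$ or $\Theta_{\rm com}$.*

*(a) For every $\phi$, $\mathcal R(n,J,\epsilon)\ge c\,\ell^{-2}$.*

*(b) If $\phi$ has a cusp, then $\mathcal R(n,J,\epsilon)\asymp\ell^{-2}$.*

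Part (a) rules out, for every error density, a dimension-free bound of the customary form $C\min_j\|\Delta_j-\Delta\|^2+o(1)$. The error $\epsilon$ of the best candidate must enter at least as $1/\log^2(1/\epsilon)$. Part (b) shows that this dependence can be attained even when five nuisance and target functions vary arbitrarily within their bounds.

### 3.2 Densities with a Regular Stein Identity

We say that $\phi$ has a *regular Stein identity* if there are real polynomials $P_0,\dots,P_K$ with $P_K(0)\ne0$ such that

$$\sum_{k=0}^K\mathbb E\big[P_k(\xi)\zeta^{(k)}(\xi)\big]=0\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R).\tag{6}$$

Integration by parts gives such an identity, with $K=1$, for the Gaussian and Student densities and for centered uniform, beta and gamma densities.

**Theorem 3.** *If $\Theta=\Theta_{\rm sep}$ and $\phi$ has a regular Stein identity, then (5) fails and $\mathcal R(n,J,\epsilon)\asymp1$.*

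The interval $[\underline\sigma,\overline\sigma]$ may be arbitrarily short, so any amount of heteroscedasticity overturns Remark 3 for these densities. It is classical that Gaussian location-scale mixtures are not identifiable (Teicher, 1960). Theorem 3 needs more: the whole compact support of the location distribution must move, while positivity and overlap are preserved.

**Corollary 2.** *Let $\Theta=\Theta_{\rm sep}$.*

*(a) For $\phi(w)\propto\exp(-|w|^\alpha)$ with $\alpha>0$, dimension-free combining is possible if and only if $\alpha$ is not an even integer.*

*(b) Suppose that on each of $(-\infty,0)$ and $(0,\infty)$, $\phi$ is a finite sum $\sum_i a_i(w)e^{b_i(w)}$ with real polynomials $a_i,b_i$. Then dimension-free combining is possible if and only if the two sums define different entire functions.*

*In both families, $\mathcal R\asymp\ell^{-2}$ when it is possible and $\mathcal R\asymp1$ otherwise.*

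### 3.3 A Common Variance Function

**Theorem 4.** *Let $\Theta=\Theta_{\rm com}$.*

*(a) If $\phi$ is standard Gaussian, then $\mathcal R(n,J,\epsilon)\asymp\ell^{-1}$.*

*(b) If $\phi$ is a Student density with $d>2$ degrees of freedom, then $\mathcal R(n,J,\epsilon)\asymp1$.*

**Remarks**

5. Replacing $\log J$ by $\log(nJ)$ changes $\ell$ by at most a constant factor. The estimator of Theorem 1(b) therefore attains every rate in Table 1 without knowing $\epsilon$.

6. The candidates may be an $\epsilon$-net of a class known to contain $\Delta$. If that class has metric entropy polynomial in $1/\epsilon$, take $\epsilon$ to be a small negative power of $n$. The risk is then $O(\log^{-2}n)$ in Theorem 2(b) and $O(\log^{-1}n)$ in Theorem 4(a).

7. Corollary 2 shows that the limiting answer is sensitive to the exact form of $\phi$. Our explicit results also do not cover all densities. For the logistic density, for example, Theorem 1 applies but we have not evaluated $\Omega$.

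## APPENDIX

The function $\Omega$ is nondecreasing in each argument. It also satisfies

$$\tfrac13D^2\min(x,1)\le\Omega(x,y)\le D^2,\qquad \Omega(x,sy)\le s\,\Omega(x,y)\quad(s\ge1).\tag{A.1}$$

For the first inequality, take point masses with effects at the two ends of $I$ and use $h^2\le2$. It follows that $r$ is continuous and strictly increasing. Translations and dilations are continuous in $L_1$, so $\theta\mapsto Q_\theta$ is continuous in total variation.

### Proof of Lemma 1

Put $V_a(G)=\int(\delta-a)^2dG=v_G+(\mu_G-a)^2$. By (3),

$$
\begin{aligned}
(a-b)^2&\le3\{(\mu_G-a)^2+(\mu_{G'}-b)^2+(\mu_G-\mu_{G'})^2\}\\
&\le3r(y)\Big\{1+\frac{h^2(G,G')}{x}+\frac{V_a(G)+V_b(G')}{y}\Big\}.
\end{aligned}\tag{A.2}
$$

For bounded measurable $g$, let

$$\Lambda(g;G,G')=2-\int e^g dQ_G-\int e^{-g}dQ_{G'}+\frac xy\{V_a(G)+V_b(G')\}.$$

The supremum over $g$ of the first three terms is $h^2(G,G')$, as one sees by truncating $\frac12\log(dQ_{G'}/dQ_G)$. So (A.2) gives $\sup_g\Lambda\ge x\{(a-b)^2/(3r(y))-1\}$ for every pair.

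The function $\Lambda$ is concave in $g$. It is affine and weakly continuous in $(G,G')$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) gives $\sup_g\min_{G,G'}\Lambda=\min_{G,G'}\sup_g\Lambda$. Hence there is a $g$ for which the numbers

$$
\begin{aligned}
\alpha_1&=\max_\theta\Big\{\int e^gdQ_\theta-1-\frac xy(\delta-a)^2\Big\},\\
\alpha_2&=\max_\theta\Big\{\int e^{-g}dQ_\theta-1-\frac xy(\delta-b)^2\Big\}
\end{aligned}
$$

satisfy $\alpha_1+\alpha_2<x\{2-(a-b)^2/(3r(y))\}$.

Since $\log s\le s-1$, the function $g+(\alpha_2-\alpha_1)/2$ satisfies (4) for $(a,b)$, and its negative satisfies (4) for $(b,a)$. Both inequalities have slack that is uniform in $\theta$, so the same function works in a neighborhood of $(a,b)$. Finitely many such neighborhoods cover $I^2$, which gives a measurable choice for $a<b$. Finally, set $g_{b,a}=-g_{a,b}$ and $g_{a,a}=0$. ∎

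### Proof of Theorem 1

Fix $j$ with $\mathbb E\|\Delta_j-\Delta\|^2\le\epsilon^2$, and put $E_j=\|\Delta_j-\Delta\|_n^2$, so that $\mathbb EE_j\le\epsilon^2$. The inequality $e^{-s}\le1-s/2$ on $[0,1]$ gives, for each $l$,

$$\mathbb E\exp\Big[\frac n{2D^2}\big\{\|\Delta_l-\Delta_j\|^2-2\|\Delta_l-\Delta_j\|_n^2\big\}\Big]\le1 .$$

The expected maximum over $l$ of the expression in braces is therefore at most $2D^2(\log J)/n$. By (A.1), this is at most $6r(\epsilon^2)$. For (a) and (b), it thus suffices to bound the expected squared empirical distance between the selected candidate and $\Delta_j$.

Let $\mathcal F$ be generated by the training sample and $\mathbf U_1,\dots,\mathbf U_n$. By (4) and Markov's inequality,

$$P(S_{jl}\ge0\mid\mathcal F)\le\exp\Big[nx\Big\{1+\frac{E_j}y-\frac{\|\Delta_j-\Delta_l\|_n^2}{6r(y)}\Big\}\Big].$$

Because $S_{lj}=-S_{jl}$, we have $\|\Delta_j-\Delta_l\|_n^2\le\max(\rho_j,\rho_l)$ for every $l$. Hence $\|\widetilde\Delta_y-\Delta_j\|_n^2\le\rho_j$. A union bound gives, for $s\ge0$,

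$$P\Big(\|\widetilde\Delta_y-\Delta_j\|_n^2>6r(y)\{1+E_j/y+s\}\ \Big|\ \mathcal F\Big)\le Je^{-nxs}.\tag{A.3}$$

*Part (a).* Here $nx=\log J\ge\log2$ and $y=\epsilon^2$. Integrating (A.3) gives $\mathbb E\|\widetilde\Delta_y-\Delta_j\|_n^2\le30\,r(\epsilon^2)$.

*Part (b).* By (A.1), $r(y_0)\le2D^2$ and $r\ge D^2/(6n)$, so there are at most $12n$ levels. Let $k^*$ be the largest $k$ with $y_k\ge E_j$. Either $y_{k^*+1}<E_j$, or $k^*$ is the last level and $r>r_{k^*}/2$ everywhere. In both cases,

$$r_{k^*}\le2r(\max\{E_j,\epsilon^2\})\le2(1+E_j/\epsilon^2)\,r(\epsilon^2).$$

Apply (A.3) with $s=2$. Outside an event of conditional probability at most $12nJ(nJ)^{-2}\le6/n$,

$$\|\widetilde\Delta_{y_k}-\Delta_j\|_n\le5\sqrt{r_k}\qquad\text{for all }k\le k^*.$$

In that case $k^*$ passes the test in Step 4, so the chosen index is at least $k^*$, and $\|\widehat\Delta-\Delta_j\|_n\le15\sqrt{r_{k^*}}$. The exceptional event contributes at most $6D^2/n\le36\,r(\epsilon^2)$. Taking expectations proves (b).

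*Part (c).* We first deal with the smoothness constraint. Let $F_p$ be the distribution function of a sum of $p$ independent uniform variables, and put $V(\mathbf u)=F_p(u_1+\dots+u_p)$. Then $V(\mathbf U)$ is uniform on $[0,1]$. For $p\ge2$ the partial derivatives of $V$ are continuous, and by Fourier inversion they are bounded by

$$\frac1{2\pi}\int\Big|\frac{\sin(s/2)}{s/2}\Big|^pds,$$

which tends to zero as $p\to\infty$. So any family of $C^1$ functions of $V$ with uniformly bounded derivatives is smooth once $p$ is large enough. We may also assume that estimators take values in $I$, so that all losses are at most $D^2$.

Fix $G_0,G_1$ and $\theta_0\in\Theta$. Let $x=(\log J)/n$, $m=\lfloor\log_2J\rfloor$ and

$$\lambda=\tfrac18\big\{1+h^2(G_0,G_1)/x+(v_{G_0}+v_{G_1})/\epsilon^2\big\}^{-1}.$$

Divide $[0,\lambda]$ into $m$ equal blocks, and divide each block into $N$ equal cells. Let $b(k)$ be the block containing cell $k$. Choose a $C^\infty$ function $0\le\chi_k\le1$, supported in cell $k$ and equal to one on all but a fraction $1/N$ of it.

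Given $\omega\in\{0,1\}^m$, draw independent $\theta_k\sim G_{\omega_{b(k)}}$ for the cells $k\ge1$, and set

$$
\begin{aligned}
\theta(\mathbf u)&=\theta_0+\sum_k\chi_k(V(\mathbf u))(\theta_k-\theta_0),\\
\Delta_\omega(\mathbf u)&=\delta(\theta_0)+\sum_k\chi_k(V(\mathbf u))\big\{\mu_{G_{\omega_{b(k)}}}-\delta(\theta_0)\big\}.
\end{aligned}
$$

By convexity, $\theta(\cdot)$ takes values in $\Theta$. The nonrandom functions $\Delta_\omega$ are the candidates, repeated if $2^m<J$. For each $N$, choose $p$ so large that all these functions are smooth, and let $N\to\infty$ with $n$ fixed.

The variable $\|\Delta-\Delta_\omega\|^2$ has mean at most $\lambda\max(v_{G_0},v_{G_1})\le\epsilon^2/8$, and its variance tends to zero. Hence $\|\Delta-\Delta_\omega\|\le\epsilon$ with prior probability tending to one.

Let $\overline P_\omega$ be the law under which $\mathbf U$ is uniform, and $(T,Y)$ has conditional law $Q_{G_{\omega_b}}$ on block $b$ and $Q_{\theta_0}$ off the blocks. Consider the event that no two observations share a cell and that $\chi_k=1$ at every observation in cell $k$, for each $k$. On this event, the prior mixture of the sample laws agrees with $\overline P_\omega^{\,n}$. Its complement has probability at most $(n^2+n)/N$.

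If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between $\overline P_\omega^{\,n}$ and $\overline P_{\omega'}^{\,n}$ is at most

$$n\lambda h^2(G_0,G_1)/m\le(\log J)/(8m)\le1/4.$$

Their total variation distance is therefore at most $1/2$. Following Assouad's argument, apply the inequality $(s-a)^2+(s-b)^2\ge(a-b)^2/2$ on each block and sum over the blocks. Uniformly over estimators,

$$2^{-m}\sum_\omega\mathbb E_\omega\|\check\Delta-\Delta_\omega\|^2\ge\frac\lambda8(\mu_{G_0}-\mu_{G_1})^2-o(1).$$

The left side is at most twice the maximum risk of $\check\Delta$, plus $2\epsilon^2+o(1)$. Taking the supremum over $G_0,G_1$ gives

$$\Omega(x,\epsilon^2)/64\le2\mathcal R+2\epsilon^2.\tag{A.4}$$

Now repeat the construction with $\lambda=m=1$. Let $\delta(\theta_0)$ and all candidates equal the midpoint $a$ of $I$, and let $\delta(\theta_k)=a\pm\epsilon/2$ with independent fair signs. At most $n$ of the $N$ cells contain data. On the others, the posterior variance of $\Delta$ is $\chi_k^2\epsilon^2/4$. Letting $N\to\infty$ gives $\mathcal R\ge\epsilon^2/4$. Together with (A.4), this proves (c). ∎

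### Proof of Corollary 1

A pair that violates (5) gives $\Omega(x,y)\ge(\mu_G-\mu_{G'})^2>0$ for all $x,y$.

Conversely, suppose that $\Omega(x_k,y_k)$ stays bounded away from zero while $x_k,y_k\to0$. Then there are pairs $(G_k,G_k')$ whose means stay apart and whose denominators in (3) stay bounded. Thus $h(G_k,G_k')$, $v_{G_k}$ and $v_{G_k'}$ tend to zero. Any weak subsequential limit violates (5). Theorem 1 completes the proof. ∎

### Two Lemmas for Evaluating the Modulus

From now on $\Theta$ is $\Theta_{\rm sep}$ or $\Theta_{\rm com}$, and $\kappa=(1-\eta)/\eta>1$. We write $\ell=\log(e+1/(x+y))$, which agrees with (1) when $x=(\log J)/n$ and $y=\epsilon^2$. Since $\epsilon^2\le C\ell^{-2}$, Theorem 1 reduces the remaining results to bounds on $\Omega$.

**Lemma 2.** *Let $\gamma>0$.*

*(a) Suppose that, for some $C$ and all large $z$, the inequality $h^2(G,G')+v_G+v_{G'}\le\exp(-Cz^{1/\gamma})$ implies $|\mu_G-\mu_{G'}|\le C/z$. Then $\Omega\le C'\ell^{-2\gamma}$.*

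*(b) Suppose that, for some $c>0$ and all large integers $N$, there are $G,G'$ and $s\ge cN^{-\gamma}$ with*

$$Q_G=Q_{G'},\qquad G(\delta=0)=1,\qquad G'(\delta\ne s)\le e^{-cN}.$$

*Then $\Omega\ge c'\ell^{-2\gamma}$.*

*Proof.* (a) By (A.1), we may assume that $x+y$ is small. Pairs with $h^2+v_G+v_{G'}>\sqrt{x+y}$ contribute at most $D^2\sqrt{x+y}$ to (3). For the other pairs, apply the hypothesis with $z=\{\log(1/(x+y))/(2C)\}^\gamma$.

(b) Take $N=\lceil C\ell\rceil$, with $C$ so large that $e^{-cN}\le\min\{s/(2D),(x+y)/2\}$. If $y\ge x$, use the pair $(G,G')$, for which $\mu_{G'}\ge s/2$ and $v_{G'}\le D^2y$. If $x>y$, first condition $G'$ on $\{\delta=s\}$. Both variances are then zero, and $h^2\le2e^{-cN}\le2x$. ∎

**Lemma 3.** *Let $z>0$ and let $1\le W(\theta)\le\overline W$. Put*

$$M_t(G)=\int qWe^{zf_t}dG,\qquad M_c(G)=\int(1-q)We^{zf_c}dG .$$

*Both are at least $\eta e^{-Az}$. If $z^2v_G\overline We^{2Az}\le\eta/2$, then*

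$$\big|\log\{M_t(G)/M_c(G)\}-z\mu_G\big|\le1+\log(2\kappa).$$

*Proof.* The first claim is immediate. By Chebyshev's inequality, the set $\{|\delta-\mu_G|>1/z\}$ has mass at most $z^2v_G$, so it contributes at most half of either integral. Off this set, the ratio of the two integrands is within a factor $e\kappa$ of $e^{z\mu_G}$. ∎

### Proof of Theorem 2

*Part (a).* Set both scales equal to $\underline\sigma$ and let $s=A/N$. Let $w_i\propto\kappa^{-|i|}$, $|i|\le N$, be probabilities. Under $G$, take $q=1/2$, and take $f_t=f_c=is$ with probability $w_i$.

Write $i^+=i+1$ for $i<N$, and $N^+=-N$. Let $G'$ put mass $(w_i+w_{i^+})/2$ on

$$f_c=is,\qquad f_t=i^+s,\qquad q=\frac{w_{i^+}}{w_i+w_{i^+}}\in[\eta,1-\eta].$$

Under both measures, each group has mass $w_i/2$ at location $is$, so $Q_G=Q_{G'}$. Also $G'(\delta\ne s)=w_N\le\kappa^{-N}$. Apply Lemma 2(b) with $\gamma=1$.

*Part (b).* Fix $G,G'$ and a group $a\in\{t,c\}$, and write $h=h(G,G')$. Let $H$ and $H'$ be the subprobability laws of $(f_a,\sigma_a)$ on the event $T=a$. Define

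$$F(w)=\int\frac1\sigma\phi\Big(\frac{w-f}\sigma\Big)d(H-H'),\qquad \widetilde F(w)=\int\frac1\sigma\Phi\Big(\frac{w-f}\sigma\Big)d(H-H').$$

Then $\int|F|\le2h$. Put $b'=b\underline\sigma/2$. The function $\widetilde F$ is continuous on $0\le\operatorname{Im}w\le2b'$ and holomorphic inside. It equals the real function $F$ on $(A,\infty)$. By Schwarz reflection, it extends holomorphically to the domain

$$\mathcal D=\big[(-A-3,A+3)\times(0,2b')\big]\cup\big[(A,A+3)\times(-2b',2b')\big].$$

It is bounded there by a constant that does not depend on $G$ or $G'$.

On the segment $S=[A+1,A+2]$, Cauchy's estimate bounds the derivative of $\widetilde F$. Together with $\int_S|\widetilde F|\le2h$, this gives $\sup_S|\widetilde F|\le Ch^{1/2}$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. For each compact $\mathcal K\subset\mathcal D$ there is a $\tau\in(0,1)$ such that every holomorphic $g$ with $|g|\le1$ on $\mathcal D$ satisfies $\sup_{\mathcal K}|g|\le(\sup_S|g|)^\tau$.

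Take $\mathcal K$ to be the right and top sides of the rectangle $[-A-1,A+1]\times[0,b']$. On the left side, $|e^{zw}|=e^{-(A+1)z}$. Apply Cauchy's theorem to $e^{zw}\widetilde F(w)$ on this rectangle, and use $\int|F|\le2h$. For $z>0$ we obtain

$$\Big|\int_{-A-1}^{A+1}e^{zw}\{F(w)-\widetilde F(w)\}\,dw\Big|\le Ce^{(A+1)z}h^{\tau/2}+Ce^{-(A+1)z}.\tag{A.5}$$

Since $\phi-\Phi$ vanishes on $(0,\infty)$, the integral in (A.5) equals $\int e^{zf}k_z(f,\sigma)\,d(H-H')$, where

$$k_z(f,\sigma)=\int_{-(A+1+f)/\sigma}^0e^{z\sigma w}\{\phi(w)-\Phi(w)\}\,dw .$$

The lower limit lies in a fixed compact subset of $(-\infty,0)$. The part of the integral outside any neighborhood of zero is exponentially small in $z$. The cusp condition therefore gives, uniformly in $(f,\sigma)$,

$$k_z(f,\sigma)=c_0\,\Gamma(\beta+1)(z\sigma)^{-\beta-1}\{1+o(1)\}\qquad(z\to\infty).$$

So for large $z$, $\operatorname{Re}(k_z/c_0)$ lies between two positive multiples of $z^{-\beta-1}$. The unknown scale affects it only through a bounded factor. With $W=1$ in Lemma 3, (A.5) yields

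$$M_a(G)\le CM_a(G')+Cz^{\beta+1}\big\{e^{(A+1)z}h^{\tau/2}+e^{-(A+1)z}\big\}.$$

Suppose that $h^2+v_G+v_{G'}\le e^{-C_1z}$, with $C_1$ and $z$ large. The last term is then at most $\eta e^{-Az}\le M_a(G')$. By symmetry, $M_a(G)\asymp M_a(G')$ for both groups. Lemma 3 applies to $G$ and to $G'$, and it gives $z|\mu_G-\mu_{G'}|\le C$. Apply Lemma 2(a) with $\gamma=1$. ∎

### Proof of Theorem 3

For $g\in C_c^\infty(\mathbb R)$, put $u_g(f,\sigma)=\mathbb Eg(f+\sigma\xi)$. Call a bounded function $\nu(f,\sigma)$ with compact support in $\{\sigma>0\}$ *null* if $\iint u_g\nu=0$ for every such $g$. Equivalently, the location-scale mixture of $\phi$ with weight $\nu$ vanishes. A null function has integral zero, and its translates in $f$ are null. We construct one that is positive near its leftmost and rightmost points.

Write $P_k(w)=\sum_ip_{ki}w^i$, and assume without loss of generality that $P_K(0)>0$. Choose $M\ge\max_k\deg P_k$ so that $N=M+K$ is even. Differentiation under the integral gives

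$$\partial_f^{\,j}\partial_\sigma^{\,i}u_g=\mathbb E\big[\xi^ig^{(i+j)}(f+\sigma\xi)\big].$$

Applying (6) to $\zeta(w)=g^{(M)}(f+\sigma w)$ therefore shows that $\mathcal Lu_g=0$, where

$$\mathcal L=\sum_{k,i}p_{ki}\,\sigma^k\,\partial_f^{\,M+k-i}\partial_\sigma^{\,i}.$$

This operator has order $N$, and the coefficient of $\partial_f^N$ is $P_K(0)\sigma^K$.

Let $\sigma_0=(\underline\sigma+\overline\sigma)/2$ and $0<R<\min\{A,\overline\sigma-\underline\sigma\}/2$. Put

$$\chi=R^2-f^2-(\sigma-\sigma_0)^2,\qquad \nu=\mathcal L^*(\chi_+^{N+1}),$$

where $\mathcal L^*$ is the formal adjoint. The function $\chi_+^{N+1}$ is $C^N$ with compact support, so integration by parts shows that $\nu$ is null.

We have $\nu=\chi_+\Pi$ for a polynomial $\Pi$. On the circle $\chi=0$, only the terms of order $N$ contribute to $\Pi$. At $(\pm R,\sigma_0)$ we also have $\partial_\sigma\chi=0$, so

$$\Pi(\pm R,\sigma_0)=(N+1)!\,P_K(0)\,\sigma_0^K(2R)^N>0 .$$

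Hence there is an $R_1<R$ such that $\nu>0$ on the part of the open disc where $|f|\ge R_1$.

Choose a continuous $B\ge0$, compactly supported in $(-R,R)$, that exceeds $\sup|\nu|$ on a neighborhood of $[-R_1,R_1]$. For small $s\ge0$, the function

$$H_s(f,\sigma)=B(f)+\nu(f-s,\sigma)$$

is nonnegative on $[-A,A]\times[\underline\sigma,\overline\sigma]$. All the $H_s$ have the same mass and produce the same mixture. Rescale $B$ and $\nu$ so that this mass is one.

Let $m_s$ be the $f$-marginal of $H_s$. Then $m_0$ is continuous, positive on $(-R,R)$ and zero elsewhere. Moreover,

$$m_s(f+s)-m_0(f)=(\overline\sigma-\underline\sigma)\{B(f+s)-B(f)\}.$$

As $s\to0$, the right side tends to zero uniformly and is supported in a fixed compact subset of $(-R,R)$. We can therefore fix $s>0$ such that

$$\kappa^{-1}m_0(f)\le m_s(f+s)\le\kappa\,m_0(f)\qquad\text{for all }f.$$

Under $G$, let $q=1/2$ and $(f_t,\sigma_t)=(f_c,\sigma_c)\sim H_0$. Under $G'$, let

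$$f_c\sim\frac{m_0(\cdot)+m_s(\cdot+s)}2,\qquad f_t=f_c+s,\qquad q=\frac{m_s(f_t)}{m_0(f_c)+m_s(f_t)},\tag{A.6}$$

and draw $\sigma_c\sim H_0(\cdot\mid f_c)$ and $\sigma_t\sim H_s(\cdot\mid f_t)$. Then $G'$ is supported on $\Theta_{\rm sep}$. Its treated and control mixing measures are $H_s/2$ and $H_0/2$, so $Q_{G'}=Q_G$. The effect is identically $0$ under $G$ and identically $s$ under $G'$. Thus (5) fails. ∎

### Proof of Corollary 2

(a) Take $\Phi(w)\propto\exp(-w^\alpha)$, with $0\le\arg w\le\pi$. As $w\uparrow0$, the ratio $\{\phi(w)-\Phi(w)\}/|w|^\alpha$ tends to a positive multiple of $e^{i\pi\alpha}-1$. So $\phi$ has a cusp unless $\alpha$ is an even integer. For even $\alpha$, $\mathbb E[\zeta'(\xi)-\alpha\xi^{\alpha-1}\zeta(\xi)]=0$ is a regular Stein identity.

(b) If the two entire functions differ, their difference vanishes to finite order at zero. Then $\phi$ has a cusp, with $\Phi$ equal to the function on the right.

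If they agree, every derivative of $\phi$ lies in the $\mathbb R[w]$-module generated by the finitely many functions $e^{b_i}$. This module is Noetherian. Hence some $\phi^{(K)}$ is a combination of lower derivatives with polynomial coefficients. Integration by parts gives (6) with $P_K=\pm1$.

Theorems 2 and 3 now give both parts. ∎

### Proof of Theorem 4

We use a variant of (A.6). Let $H_0$ and $H_s$ be probability densities of the form $H_s=B(f,\sigma)+\nu(f-s,\sigma)$ with $\nu$ null. They have the same $\sigma$-marginal. Define $G$ as before. To define $G'$, first draw $\sigma_t=\sigma_c=\sigma$ from that marginal. If

$$\kappa^{-1}H_0(f,\sigma)\le H_s(f+s,\sigma)\le\kappa H_0(f,\sigma)\qquad\text{for all }f,\tag{A.7}$$

apply (A.6) to the conditional densities given $\sigma$. Otherwise take $q=1/2$, and draw $f_c\sim H_0(\cdot\mid\sigma)$ and $f_t\sim H_s(\cdot\mid\sigma)$ independently.

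Both measures are supported on $\Theta_{\rm com}$, and $Q_G=Q_{G'}$. Under $G'$, the effect equals $s$ whenever $\sigma$ satisfies (A.7).

*Part (b).* The Student density satisfies

$$\mathbb E[(d+\xi^2)\zeta'(\xi)-(d-1)\xi\zeta(\xi)]=0.$$

Taking $\zeta(w)=g'(f+\sigma w)$ gives $\mathcal Lu_g=0$ for

$$\mathcal L=\sigma(d\,\partial_f^2+\partial_\sigma^2)-(d-1)\partial_\sigma .$$

Up to scaling, this is the extension operator of Caffarelli and Silvestre (2007).

With $\chi$ as before, $\nu=\mathcal L^*(\chi_+^3)=\chi_+\Pi$ is null. On the whole circle $\chi=0$,

$$\Pi=6\sigma\{d(\partial_f\chi)^2+(\partial_\sigma\chi)^2\}>0.$$

We can therefore choose a continuous $B\ge0$, compactly supported in the open disc, such that $H_0=B+\nu>0$ throughout the open disc.

The difference $H_s(f+s,\sigma)-H_0(f,\sigma)$ equals $B(f+s,\sigma)-B(f,\sigma)$. As $s\to0$, it tends to zero uniformly and is supported in a fixed compact subset of the disc. So for small $s>0$, $H_s\ge0$ and (A.7) holds for every $\sigma$. After normalization, the construction above violates (5).

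*Part (a), upper bound.* In Lemma 3 take $W=e^{z^2\sigma^2/2}$, where $\sigma$ is the common scale. Then $M_a(G)=\int1_{T=a}\,e^{zY}dQ_G$. By the Cauchy–Schwarz inequality,

$$|M_a(G)-M_a(G')|\le2h(G,G')\,e^{Az+\overline\sigma^2z^2}.$$

Suppose that $h^2+v_G+v_{G'}\le e^{-Cz^2}$, with $C$ and $z$ large. The right side is then at most $\eta e^{-Az}/2$, so $M_a(G)\asymp M_a(G')$. Lemma 3 gives $|\mu_G-\mu_{G'}|\le C/z$. Apply Lemma 2(a) with $\gamma=1/2$.

*Part (a), lower bound.* Use the coordinate $\tau=\sigma^2$, and write its range as $[\tau_0-b,\tau_0+b]$. The function $u_g$ solves the heat equation $\partial_\tau u_g=\frac12\partial_f^2u_g$. For large $N$, put

$$R^2=\frac{3b}{4N},\qquad k(\tau)=\Big\{1-\frac{(\tau-\tau_0)^2}{b^2}\Big\}_+^N,\qquad\Psi(w)=(1-w^2)_+^3 .$$

Integration by parts shows that

$$\nu=\big(\tfrac12\partial_f^2+\partial_\tau\big)\{R^2\Psi(f/R)k(\tau)\}$$

is null. With $w=f/R$, it equals

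$$\nu=k(\tau)(1-w^2)_+\Big\{3(5w^2-1)+\frac{R^2k'(\tau)}{k(\tau)}(1-w^2)^2\Big\}.$$

Call $\tau$ *central* if $|\tau-\tau_0|\le b/2$. For central $\tau$ we have $R^2|k'|/k\le1$. Therefore $\nu/k\ge-4$ for all $w$, and $\nu/k\ge\frac3{16}(1-w^2)$ for $1/2\le|w|\le1$.

Fix a continuous $B_0\ge0$ that equals $5$ on $[-0.6,0.6]$ and vanishes off $[-0.7,0.7]$. For central $\tau$, put $B=B_0(f/R)k(\tau)$. Then $H_0/k\ge1/16$ for $|w|\le0.8$. With $s=c_1R$ and $0<c_1\le0.1$,

$$\{H_s(f+s,\tau)-H_0(f,\tau)\}/k(\tau)=B_0(w+c_1)-B_0(w),$$

which vanishes for $|w|>0.8$. For a small enough $c_1$, not depending on $N$, the inequalities (A.7) thus hold at every central $\tau$.

For the remaining $\tau$ we have $|\nu|\le5(3/4)^N$. There we put $B=5(3/4)^N1_{|f|\le2R}$, which makes $H_0$ and $H_s$ nonnegative. Both are supported in $|f|\le2R$, and $2R\le A$ for large $N$.

The noncentral mass of $H_0$ is at most $CR(3/4)^N$. Since $H_0\ge k$ for central $\tau$ and $|w|\le1/2$, the central mass is at least $cRN^{-1/2}$. After normalization,

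$$G'(\delta\ne s)\le CN^{1/2}(3/4)^N,\qquad s\asymp N^{-1/2}.$$

Lemma 2(b) with $\gamma=1/2$ completes the proof. ∎
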